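# A Sharp Threshold for Knowledge Acquisition in Populations with Unknown Biases and Fake Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent wants to know the parameter $x_0$ of independent data that arrive in $L$ rounds of fixed size. He discards data points through a fixed mechanism that is unknown to him, and he receives messages from $n$ sources. One unidentified source applies a fixed, unknown random rule to the data of each round. The others are colluding liars, who may see everything that has happened except which current data points the agent retains. For compact families of positive densities, we determine which parameter values he can justifiably reject when $(\log n)/L\to R$. A value $x$ can be rejected if $R<\Gamma(x)$ and cannot be rejected if $R>\Gamma(x)$, where $\Gamma(x)$ is a minimal conditional mutual information for a single round.

For exponential families, suppose that the agent's retention probability is positive and that one source honestly reports the likelihood of its own biased, nondegenerate sample. We prove that $\Gamma^*=\inf_{x\ne x_0}\Gamma(x)$ is then positive. Full knowledge is therefore attainable among exponentially many liars, with a sharp threshold at $n\approx e^{\Gamma^*L}$. For categorical data, with an interior parameter and retention probabilities in $(0,1)$, the parametric rate holds at every $R$ below the threshold.

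**Keywords:** Calibration, consensus formation, exponential family, fake data, knowledge acquisition, missing data, mutual information

**MSC Classification:** 62B10, 62D10, 62F35, 91D30, 94A15

## 1 Introduction

Can a person who filters evidence without knowing how, and who is surrounded by liars, find out what is true? Hössjer, Díaz-Pachón and Rao [13] introduced a model in which this question can be made precise. Agents watch a common stream of data, discard parts of it according to personal preferences, and pool their likelihoods. They showed that a consensus may then form around a false parameter value. The correction they describe requires the missingness mechanisms to be known, and they propose the effect of fabricated data as a problem for further work. Their notion of knowledge acquisition (KA), taken from [12], is based on justified true belief.

Here we allow all mechanisms to be unknown and all sources but one to lie. We regard a belief as justified if it comes from a procedure that, asymptotically, no strategy of the sources can mislead. The essential assumptions are that the agent's mechanism does not change over time and that his current missingness indicators are hidden from the sources. Our results are the following.

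1. If one source follows a fixed rule, the number of liars needed to protect a false value $x$ grows as $e^{\Gamma(x)L}$, for an exponent $\Gamma(x)$ that we identify (Theorem 1). The procedures that attain it require no knowledge of any mechanism, of the meaning of the messages, or of whom to trust.
2. For exponential families with positive retention probability and one honest, nondegenerate source, $\Gamma(x)$ stays bounded away from zero as $x\to x_0$ (Theorem 2). Thus even an arbitrarily small falsehood needs exponentially many liars.
3. Hence, in a fixed population with such data, positive mechanisms and simultaneous messages, every honest agent who listens to another honest agent can acquire full knowledge (Corollary 3).
4. For categorical data, under interiority conditions, liars below the threshold do not affect the order of the convergence rate (Theorem 3).

It is known that social learning can be fragile when the way signals are generated is uncertain or misperceived [1, 10]. Ma et al. [17] study what a single observer can estimate under unknown selective missingness. Identification can be restored by a second, conditionally independent sample [7] or by a shadow variable [4, 8, 16]. Our honest source is a shadow variable, and our use of inverse retention probabilities comes from that literature. There, however, the auxiliary variable is designated in advance and trusted to be identically distributed.

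Work on learning with Byzantine agents [18, 21, 22] assumes known likelihoods and a fixed network. Byzantine function computation [2] lets a decoder check reports against correlated side information, for a known joint distribution and a fixed number of users. Semi-verified learning [3] tolerates a majority of liars, but uses a trusted unbiased sample. We know of no earlier threshold for a learner who lacks both known likelihoods and a trusted sample.

Our exponent combines two ideas of Maurer and Wolf, simulatability [20] and intrinsic information [19]. The impossibility proof uses Wyner's soft covering argument [23], see also [6]. The positive result uses a form of multi-calibeating [5, 9, 15], with the fixed point device of [14]. We prove the versions of these tools that we need.

Sections 2 and 3 contain the model. The general threshold is stated in Section 4, and its consequences for exponential families in Section 5. Section 6 has examples, Section 7 a discussion, and Appendix A the proofs.

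## 2 Model for a single agent

Let the opinion space $\mathcal X$ be a compact metric space. Let $f_x$, $x\in\mathcal X$, be strictly positive probability densities on a Polish space $\mathcal D$, with $x\mapsto f_x$ continuous in $L^1(\nu)$. There is no loss in taking the dominating measure $\nu$ to be a probability measure. We write $\|\cdot\|$ for the $L^1$ norm of a density or signed measure. Logarithms are natural.

In round $t=1,\dots,L$, a block $\boldsymbol D_t=(D_{t1},\dots,D_{t\beta})$ of independent data points with density $f_{x_0}$ is generated. The block size $\beta\geq1$ is fixed, and $N=L\beta$. Agent $A$ retains $D_{tk}$ if $M_{tk}=1$, which happens with probability $v(D_{tk})$. The measurable *mechanism* $v:\mathcal D\to[0,1]$ is unknown to him. His record of the round is

$$Z_t\in\mathcal Z=(\mathcal D\cup\{*\})^\beta,$$

obtained from $\boldsymbol D_t$ by replacing discarded points with $*$.

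The law of the record is determined by the subdensity $p=vf_{x_0}$. We call $x$ *feasible* if $p\le f_x$ almost everywhere (cf. [17]). In that case the parameter $x$ and the mechanism $p/f_x$ produce the same law of $Z_t$. An isolated agent therefore has no grounds for rejecting any feasible value.

## 3 Model for populations

### 3.1 Sources

In round $t$, agent $A$ also receives messages $Y_{1t},\dots,Y_{nt}$ from $n=n_L$ sources, with values in a Polish space $\mathcal Y$. We assume that there are $\sigma$-fields $\mathcal F_0\subset\mathcal F_1^-\subset\mathcal F_1\subset\mathcal F_2^-\subset\cdots$ such that:

- **(A1)** The block $\boldsymbol D_t$ is independent of $\mathcal F_{t-1}$. The block and all messages of round $t$ are $\mathcal F_t^-$-measurable.
- **(A2)** The indicators $M_{t1},\dots,M_{t\beta}$ are $\mathcal F_t$-measurable. Given $\mathcal F_t^-$, they are independent, with success probabilities $v(D_{tk})$.

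Condition (A2) extends the conditional independence assumption (22) of [13]. The sources may know $x_0$, $v$, the entire past, the complete current block and each other's current messages.

**Definition 1 (Steady sources and environments.)** Source $j$ is *steady with channel* $K$ if, for every $t$, the conditional law of $Y_{jt}$ given $\mathcal F_{t-1}$ and $\boldsymbol D_t$ is $K(\cdot\mid\boldsymbol D_t)$. An *environment for* $(x_0,v)$ is a sequence, indexed by $L$, of systems satisfying (A1)–(A2). It is an *environment for* $(x_0,v,K)$ if, for each $L$, some source is steady with channel $K$. □

The agent knows neither $K$ nor the index of the steady source.

### 3.2 Justified knowledge acquisition

A *rule* is a sequence of sets $\hat S_L\subset\mathcal X$, computed from the agent's records and the messages. It lists the opinions that he has not rejected.

**Definition 2 (Justified KA.)** A rule is *sound* if $P(x_0\in\hat S_L)\to1$ for all $(x_0,v)$ and all environments for $(x_0,v)$. Now fix $(x_0,v,K)$.

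The agent *can refute* $x$ if some sound rule satisfies $P(x\in\hat S_L)\to0$ in every environment for $(x_0,v,K)$.

He *can acquire full knowledge* if, for every $\varepsilon>0$, some sound rule is contained in the $\varepsilon$-ball around $x_0$ with probability tending to one in every such environment. □

### 3.3 Covers

Let $(\boldsymbol D,Y,Z)$ be the block, the steady message and the record of one round, with $\boldsymbol D=(D_1,\dots,D_\beta)$. A random element of a Polish space is *generated from* some variables if it is drawn from them by a Markov kernel, independently of the agent's indicators given those variables.

**Definition 3 (Cover and cost.)** A random element $C$ generated from $(\boldsymbol D,Y)$ is a *cover* for $x$ if $(Z,C)$ has the same law as some pair $(Z',C')$ of the following kind: $\boldsymbol D'$ has density $f_x^{\otimes\beta}$, $Z'$ is a record of $\boldsymbol D'$ under some mechanism, and $C'$ is generated from $\boldsymbol D'$. The *cost* of $x$ is

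$$\Gamma(x)=\inf\{I(Y;Z\mid C):\ C\text{ is a cover for }x\},\tag{1}$$

where $I$ denotes mutual information and $\inf\emptyset=\infty$. We put

$$S_R=\{x:\Gamma(x)\le R\},\qquad \Gamma^*=\inf_{x\ne x_0}\Gamma(x).$$ □

A cover is information that the liars can disclose without contradicting $x$. The cost measures how much of the dependence between the steady source and the agent the best cover leaves unexplained. Taking $C=Y$ shows that $\Gamma(x_0)=0$. The mechanism in Definition 3 must equal $p/f_x$, so covers exist only for feasible $x$.

**Proposition 1 (Explicit form of covers.)** *Let $x$ be feasible and put $r_x=f_x/f_{x_0}$.*

*(a) If $C$ is generated from $(\boldsymbol D,Y)$ and*

$$E[r_x(D_k)\mid C,(D_l)_{l\ne k}]=1,\qquad k=1,\dots,\beta,\tag{2}$$

*then $C$ is a cover for $x$. If $v>0$ almost everywhere, every cover for $x$ satisfies (2).*

*(b) $\Gamma(x)\le\min\{I(Y;Z),\ \beta\log2\}$.*

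## 4 Asymptotic knowledge acquisition as the number of liars increases

From now on we assume that

$$\frac{\log n_L}{L}\to R\in[0,\infty).\tag{3}$$

**Theorem 1 (The limit of justified knowledge.)** *In the model of Sections 2–3 there are sound rules $\hat S^{(1)}_L,\hat S^{(2)}_L,\dots$ and an estimator $\hat x_L$, none of which depends on $x_0$, $v$, $K$ or $R$, such that the following holds under (3) for every $(x_0,v,K)$.*

*(a) The set $S_R$ is compact. For each $\varepsilon>0$ there is an $m_0$ such that, for $m\ge m_0$ and every environment for $(x_0,v,K)$,*

$$P\big(\operatorname{dist}(x,S_R)<\varepsilon\text{ for all }x\in\hat S^{(m)}_L\big)\to1 .$$

*Moreover, $\operatorname{dist}(\hat x_L,S_R)\to0$ in probability in every such environment.*

*(b) If $\Gamma(x)<R$, then for every sound rule $\hat S_L$ there is an environment for $(x_0,v,K)$ in which $P(x\in\hat S_L)\to1$.*

**Corollary 1 (Sharp threshold.)** *The agent can refute $x$ if $R<\Gamma(x)$, and he cannot if $R>\Gamma(x)$. He can acquire full knowledge if $R<\Gamma^*$, and he cannot if $R>\Gamma^*$.*

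When $0<\Gamma^*<\infty$, the number of rounds needed for full knowledge is thus $(\log n)/\Gamma^*$ to first order.

**Corollary 2 (Subexponential populations.)** *If $R=0$, the agent can refute $x$ if and only if $Y$ is not itself a cover for $x$. If also $v>0$ almost everywhere, he can refute every $x$ under which the output of $K$ has a different law than under $x_0$.*

In the latter case he can reject every value that an observer of the steady messages could reject, even if that observer were told the channel.

**Remark 1 (The two strategies.)** The optimal liars agree on a cover in each round and then guess the steady message independently, given the cover. Above the threshold, so many of them match the agent's records by chance that the steady source is lost among them.

The agent does not try to single out the steady source. He uses all messages to forecast his own record, in such a way that no source has much more than $(\log n)/L$ information per round left to add. He then keeps those $x$ for which his forecast is approximately a cover. The forecast is thereby a candidate for the infimum in (1), which is why the two bounds meet. □

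## 5 Exponential families

Suppose that

$$f_x(d)=\exp[x\cdot T(d)-\psi(x)],\tag{4}$$

where $\mathcal X\subset\mathbb R^q$ is a compact subset of the interior of the natural parameter space. Put $\tau(d)=(T(d),1)$.

**Definition 4 (Honest source.)** A source with mechanism $u$ is *honest* if its message in each round is

$$Y=\sum_{k=1}^\beta M_k'\,\tau(D_k),\tag{5}$$

where, given the past and the block, its indicators $M'_k$ are independent with success probabilities $u(D_k)$. It is *nondegenerate* if $E[u(D_1)\tau(D_1)\tau(D_1)^T]$ is positive definite. □

The message (5) is the increment of the source's conjugate hyperparameters due to its own data. For $\beta=1$ it is what agents communicate in equation (46) of [13]. Nondegeneracy holds if the family is minimal and $u>0$, however biased $u$ is.

**Theorem 2 (The cost is bounded away from zero.)** *Assume (4) and $v>0$ almost everywhere. Suppose that the steady message $Y$ is vector valued and, with $h(d)=E(Y\mid D_1=d)$, that there are $\gamma_1,\gamma_2>0$ such that*

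$$E(|Y|\mid D_1)\le\gamma_1|\tau(D_1)|,\qquad \Big|\int h\,(f_x-f_{x_0})\,d\nu\Big|\ge\gamma_2|x-x_0|\quad(x\in\mathcal X).\tag{6}$$

*Then $\Gamma^*>0$. Condition (6) holds for every honest, nondegenerate source. It still holds if that source adds to (5) a fabricated, integrable vector, drawn from a fixed law independently of its data and the past.*

Together with Proposition 1(b), this gives $0<\Gamma^*\le\beta\log2$ whenever some false value is feasible.

**Corollary 3 (KA and consensus in a population.)** *Consider a fixed finite population on a directed graph, with data from a minimal family (4). Suppose the honest agents have positive mechanisms, and that messages are exchanged simultaneously, with (A1)–(A2) holding for each honest agent. Whatever the other agents do, every honest agent who listens to another honest agent can acquire full knowledge. The estimates of all these agents converge in probability to $x_0$, so that they also reach consensus. An agent who listens to nobody can refute no feasible value.*

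**Remark 2 (Influencers and followers.)** In the star-shaped population of [13, Example 14], iterated pooling makes all followers adopt the error of the influencer. Under the assumptions of Corollary 3, the influencer's biased likelihoods suffice for every follower to find $x_0$. The influencer himself cannot reject any feasible value. □

**Theorem 3 (Parametric rate up to the threshold.)** *Let $\mathcal D$ be finite, and let $\mathcal X$ be a compact set of positive probability vectors $x=f_x$. There is an estimator $\tilde x_L$, not depending on $x_0$, $v$, $K$ or $R$, with the following property. If $\mathcal X$ contains a neighbourhood of $x_0$ in the simplex, $0<v<1$ and $R<\Gamma^*$, then*

$$|\tilde x_L-x_0|=O_p(N^{-1/2})$$

*in every environment for $(x_0,v,K)$.*

This is also the optimal order for an agent who sees all the data.

## 6 Examples

### 6.1 Bernoulli distribution

Let $\mathcal D=\{0,1\}$ and $0<v<1$, with $x_0$ interior to $\mathcal X$. For feasible $x\neq x_0$, condition (2) says that the conditional law of $C$ given $\boldsymbol D$ depends on no coordinate of $\boldsymbol D$. A cover is therefore independent of $Z$, so that $I(Y;Z\mid C)=I(Y,C;Z)\ge I(Y;Z)$. Hence

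$$\Gamma(x)=I(Y;Z)\quad\text{for every feasible }x\ne x_0 .$$

The transition is all or nothing. Below $R=I(Y;Z)$ the agent learns $x_0$ at rate $N^{-1/2}$, and above it he can refute no more than if he were alone.

For instance, take $\beta=1$, $x_0=1/2$ and an honest source, with $u\equiv v\equiv1/2$, unknown to the agent. Then $I(Y;Z)=(\log2)/4$, and the threshold is at $4\log_2n$ rounds.

### 6.2 Three categories

Let $\beta=1$, let $f_{x_0}$ be uniform on three points, let $v\in(0,1)$ be constant, and let $Y=D_1$. Then $I(Y;Z\mid C)=vH(D_1\mid C)$, where $H$ is entropy. By (2), the conditional law of $D_1$ given a cover lies on the segment of probability vectors orthogonal to $f_x-f_{x_0}$. Since entropy is concave, the best cover uses the two endpoints.

If $f_x-f_{x_0}\propto(1,-1,0)$, these are $(\frac12,\frac12,0)$ and $(0,0,1)$. If $f_x-f_{x_0}\propto(2,-1,-1)$, they are $(\frac13,\frac23,0)$ and $(\frac13,0,\frac23)$. For feasible $x\neq x_0$ we obtain, respectively,

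$$\Gamma(x)=\tfrac23v\log2\qquad\text{and}\qquad\Gamma(x)=v\big(\log3-\tfrac23\log2\big).$$

Different falsehoods thus have different costs, and both are below $I(Y;Z)=v\log3$.

### 6.3 Normal distribution with known variance

Let $\beta=1$, with $x_0$ interior to $\mathcal X$. Suppose the agent and an honest source both have mechanisms of the form

$$v^{\max}\exp[-s(d-y)^2/(2\sigma^2)]$$

considered in [13], with individual values of $y$, $s>0$ and $0<v^{\max}<1$. All $x$ near $x_0$ are feasible. With positive probability the two retain the same continuously distributed number, so $I(Y;Z)=\infty$. Nevertheless $0<\Gamma^*\le\log2$. The conditioning in (1) here turns an infinite quantity into a finite one.

Condition (6) also holds if $Y$ is bounded and real valued and $h$ is monotone and nonconstant. Indeed, the derivative of $\int hf_x\,d\nu$ is then a covariance of fixed, nonzero sign. So a source suffices that only tells whether the data point exceeds an unknown level, even if it always inverts its answer.

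## 7 Discussion

We have determined how much fabricated information a biased agent can withstand when one source is steady. The result has several limits.

First, the privacy condition (A2) cannot be dropped. Suppose there are two sources and the liar sees $Z_t$ before speaking. For any feasible $x$, he can draw his message from the conditional law, given $Z_t$, of an honest message under $x$. Exchanging the roles of the two sources then gives an identical experiment under $x$.

Second, the boundary case $R=\Gamma(x)>0$ is not settled. Our statements hold for each fixed mechanism $v$, and we claim neither uniformity in $v$ nor a convergence rate for continuous data. The rules are not designed to be computationally efficient.

Third, if several sources are guaranteed to be steady, Theorem 1(a) applies to each of them, but together they may withstand more liars. The exact threshold for that problem is open, as is the case where the agent's mechanism changes with his beliefs.

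## A Proofs

**Proof of Proposition 1.** (a) For a bounded measurable function $\chi$, put $w(\boldsymbol d)=E[\chi(C)\mid\boldsymbol D=\boldsymbol d]$. On records whose retained coordinates form the set $J$, the measure $E[\chi(C);Z\in\cdot\,]$ has density

$$\prod_{k\in J}p(d_k)\int w(\boldsymbol d)\prod_{k\notin J}(f_{x_0}-p)(d_k)\,\nu(dd_k).\tag{A.1}$$

For $(Z',C')$ the same formula holds, with $f_x$ and the corresponding function $w'$. Condition (2) is equivalent to

$$\int w(\boldsymbol d)(f_x-f_{x_0})(d_k)\,\nu(dd_k)=0\quad\text{a.e., for all }k\text{ and }\chi.\tag{A.2}$$

If (A.2) holds, generate $C'$ from $\boldsymbol D'$ by the conditional law of $C$ given $\boldsymbol D$. Then $w'=w$, and $f_{x_0}$ can be replaced by $f_x$ in (A.1), one coordinate at a time. So $C$ is a cover.

Conversely, let $C$ be a cover and $p>0$. Taking $J=\{1,\dots,\beta\}$ gives $w'=w$ almost everywhere. Omitting only $k$ from $J$ then gives (A.2).

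(b) A constant cover gives the first bound. For the second, put $g=r_x-1$ and $\gamma=Eg_+(D_1)=Eg_-(D_1)$. We use the two-point decomposition familiar from Skorokhod embedding. Give pairs $(d,d')$ with $g(d)>0>g(d')$ the weight density

$$\gamma^{-1}[g(d)-g(d')]f_{x_0}(d)f_{x_0}(d'),$$

and attach to each pair the law on $\{d,d'\}$ under which $g$ has mean zero. Give points with $g(d)=0$ the weight density $f_{x_0}(d)$, and attach point masses to them. The resulting mixture is $f_{x_0}$.

Let $C_k$ be the mixture label of $D_k$, drawn independently for each $k$. Then $C=(C_1,\dots,C_\beta)$ satisfies (2), and $I(Y;Z\mid C)\le H(\boldsymbol D\mid C)\le\beta\log2$. □

### A.1 Three lemmas

The first lemma is deterministic.

**Lemma 1 (Forecasting.)** *Let $\mathcal A$ and $\mathcal B$ be finite sets and let $\varepsilon>0$. There are a finite set $\mathcal C$ and a constant $\theta$ such that the following holds for every $n$. Given sequences $a_t\in\mathcal A$ and $b_{jt}\in\mathcal B$, $j\le n$, one can choose probability vectors $\phi_t$ on $\mathcal C$, depending only on $(a_s)_{s<t}$ and $(b_{js})_{j\le n,s\le t}$, so that the laws*

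$$Q_j(a,b,c)=\frac1L\sum_{t=1}^L1(a_t=a,\ b_{jt}=b)\,\phi_t(c)$$

*satisfy, for all $j$ and $L$,*

$$I_{Q_j}(a;b\mid c)\le\frac{\log n+\theta}{L}+\varepsilon .$$

**Proof.** Put $\eta=\varepsilon/3$. Let $\Delta$ be the compact convex set of probability vectors on $\mathcal A$ whose entries are at least $(1-e^{-\eta})/|\mathcal A|$. Choose a finite set $\mathcal C\subset\Delta$ and a continuous partition of unity $(\varphi_c)_{c\in\mathcal C}$ on $\Delta$ such that

$$\varphi_c(\pi)>0\ \Longrightarrow\ |\log\pi(a)-\log c(a)|<\eta\quad\text{for all }a.\tag{A.3}$$

For every probability vector $\rho$ on $\mathcal A$, some $c\in\mathcal C$ satisfies $c\ge e^{-2\eta}\rho$. To see this, apply (A.3) to $e^{-\eta}\rho+(1-e^{-\eta})/|\mathcal A|$.

An *expert* is a pair $(j,g)$ with $j\le n$ and $g:\mathcal B\times\mathcal C\to\mathcal C$. There are $ne^\theta$ experts, where $\theta=|\mathcal B||\mathcal C|\log|\mathcal C|$. For $\pi\in\Delta$, define

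$$q_{jgt}(\cdot\,;\pi)=\sum_c\varphi_c(\pi)\,g(b_{jt},c)\in\Delta .$$

Given $\pi_1,\dots,\pi_{t-1}$, let $\omega_t$ be the probability vector on experts proportional to $\prod_{s<t}q_{jgs}(a_s;\pi_s)$. By Brouwer's theorem, the continuous map

$$\pi\mapsto\sum_{j,g}\omega_t(j,g)\,q_{jgt}(\cdot\,;\pi)$$

has a fixed point $\pi_t\in\Delta$. Put $\phi_t(c)=\varphi_c(\pi_t)$.

By the fixed point equation and telescoping, $\prod_t\pi_t(a_t)$ is the average over experts of $\prod_tq_{jgt}(a_t;\pi_t)$. Hence, for every expert,

$$\frac1L\sum_t\log\pi_t(a_t)\ge\frac1L\sum_t\log q_{jgt}(a_t;\pi_t)-\frac{\log n+\theta}{L}.\tag{A.4}$$

By (A.3) and Gibbs' inequality, the left side is at most

$$\sum_{a,b,c}Q_j(a,b,c)\log c(a)+\eta\le-H_{Q_j}(a\mid c)+\eta .$$

Choose $g$ with $g(b,c)\ge e^{-2\eta}Q_j(\cdot\mid b,c)$ whenever the conditional law is defined. By concavity of the logarithm, the first term on the right of (A.4) is at least $-H_{Q_j}(a\mid b,c)-2\eta$. These two bounds prove the lemma. □

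Fix successively finer finite partitions $\mathcal A_m$ of $\mathcal Z$ and $\mathcal B_m$ of $\mathcal Y$ that generate the Borel $\sigma$-fields. Write $[z]_m$ and $[y]_m$ for the cells containing $z$ and $y$. Let $\Lambda_v(a\mid\boldsymbol d)$ be the probability that the record of $\boldsymbol d$ under mechanism $v$ falls in the set $a$. If $C$ is generated from $(\boldsymbol D,Y)$ by a kernel $\kappa$, let $Q^\kappa$ be the law of $([Z]_m,[Y]_m,C)$.

**Lemma 2 (Reduction to one round.)** *Fix $m$ and a finite set $\mathcal C$, and let $\phi_t$ be $\mathcal F_t^-$-measurable probability vectors on $\mathcal C$. Let source $j$ be steady with channel $K$, and form $Q_j$ from $a_t=[Z_t]_m$ and $b_{jt}=[Y_{jt}]_m$. Then $\inf_\kappa\|Q_j-Q^\kappa\|\to0$ in probability, where $\kappa$ ranges over kernels with values in $\mathcal C$.*

**Proof.** By (A2), the variables $1(a_t=a)-\Lambda_v(a\mid\boldsymbol D_t)$ have conditional mean zero given $\mathcal F_t^-$. By orthogonality of martingale differences, $Q_j(a,b,c)$ is within $L^{-1/2}$, in root mean square, of

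$$\frac1L\sum_t\Lambda_v(a\mid\boldsymbol D_t)\,1(b_{jt}=b)\,\phi_t(c).\tag{A.5}$$

Given $\delta>0$, partition $\mathcal D^\beta\times\mathcal Y$ into finitely many sets $F$ on which $[y]_m$ has a constant value $b_F$ and each $\Lambda_v(a\mid\cdot)$ is within $\delta$ of a constant $\lambda_F(a)\in[0,1]$. On $F$, let $\kappa(\cdot\mid F)$ be the average of $\phi_t$ over the rounds with $(\boldsymbol D_t,Y_{jt})\in F$, chosen arbitrarily if there are none. Let $\hat P(F)$ be the fraction of such rounds. Then (A.5) is within $\delta$ of

$$\sum_{F:\,b_F=b}\hat P(F)\lambda_F(a)\kappa(c\mid F).$$

Likewise, $Q^\kappa(a,b,c)$ is within $\delta$ of this sum with $P((\boldsymbol D,Y)\in F)$ in place of $\hat P(F)$. The pairs $(\boldsymbol D_t,Y_{jt})$ are independent copies of $(\boldsymbol D,Y)$, so the difference between the two sums tends to zero in probability. Since $\delta$ is arbitrary, the lemma follows. □

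Put $v_x=\min(1,p/f_x)$. Call $x$ *$m$-plausible* if there are $C$ generated from $(\boldsymbol D,Y)$ and $C'$ generated from $\boldsymbol D'\sim f_x^{\otimes\beta}$ such that, with $Z'$ the record of $\boldsymbol D'$ under $v_x$,

$$I([Y]_m;[Z]_m\mid C)\le R+\frac2m,\qquad\big\|\mathcal L([Z]_m,C)-\mathcal L([Z']_m,C')\big\|\le\frac2m .\tag{A.6}$$

Here $\mathcal L$ denotes the law.

**Lemma 3 (Compactness.)** *If $x_i$ is $m_i$-plausible, $m_i\to\infty$ and $x_i\to x$, then $x$ has a cover $C$ with $I(Y;Z\mid C)\le R$.*

**Proof.** Let $C_i$, $C_i'$ and $\boldsymbol D_i'$ be as in (A.6). Let $\mu_i$ be the conditional law of $(\boldsymbol D,Y)$ given $C_i$. Let $\mu_i'$ be the conditional law of $\boldsymbol D'_i$ given $C_i'=c$, evaluated at $c=C_i$. Both are random probability measures, and we write $\mu g$ for $\int g\,d\mu$.

The mean of $\mu_i$ is $\mathcal L(\boldsymbol D,Y)$. Since $\|\mathcal L(C_i)-\mathcal L(C_i')\|\le2/m_i$, the mean of $\mu_i'$ converges in norm to $f_x^{\otimes\beta}$.

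Let $a$ be a cell of $\mathcal A_k$. For $m_i\ge k$, the second inequality of (A.6) and the triangle inequality give

$$E\big|\mu_i\Lambda_v(a\mid\cdot)-\mu_i'\Lambda_{v_{x_i}}(a\mid\cdot)\big|\le4/m_i .$$

Since $v_{x_i}\to v_x$ in $\nu$-measure, $\Lambda_{v_{x_i}}(a\mid\cdot)\to\Lambda_{v_x}(a\mid\cdot)$ in $L^1(f_x^{\otimes\beta})$. Therefore

$$E\big|\mu_i\Lambda_v(a\mid\cdot)-\mu_i'\Lambda_{v_x}(a\mid\cdot)\big|\to0 .\tag{A.7}$$

By Markov's inequality and Prokhorov's theorem, random probability measures with tight means are tight. Passing to a subsequence and using Skorokhod's representation, we may assume that $(\mu_i,\mu_i')\to(\mu,\mu')$ weakly, almost surely. The limits have means $\mathcal L(\boldsymbol D,Y)$ and $f_x^{\otimes\beta}$.

For bounded measurable $g$, choose a bounded continuous $\tilde g$ with $E|g-\tilde g|(\boldsymbol D,Y)<\delta$. Then $E|\mu_ig-\mu g|\le2\delta+o(1)$. The same argument applies to $\mu_i'$. Thus

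$$\mu_ig\to\mu g,\qquad\mu_i'g'\to\mu'g'\quad\text{in }L^1\tag{A.8}$$

for all bounded measurable $g$ and $g'$.

Put $C=(\mu,\mu')$. Given $C$, draw $(\boldsymbol D,Y)$ from $\mu$ and $\boldsymbol D'$ from $\mu'$, and form records $Z$ and $Z'$ under $v$ and $v_x$. The variables $(\boldsymbol D,Y)$ and $\boldsymbol D'$ have the required marginal laws, and by disintegration $C$ is generated from either of them. By (A.7) and (A.8), the conditional laws of $Z$ and $Z'$ given $C$ agree almost surely on all the countably many cells. Hence they are equal, and $C$ is a cover for $x$.

Finally, $I([Y]_k;[Z]_k\mid C_i)$ is the expectation of a bounded continuous function of the finitely many numbers $\mu_i(\Lambda_v(a\mid\cdot)1_b)$, with $a\in\mathcal A_k$ and $b\in\mathcal B_k$. By (A.8), data processing and (A.6),

$$I([Y]_k;[Z]_k\mid C)=\lim_iI([Y]_k;[Z]_k\mid C_i)\le R .$$

Along refining partitions that generate the $\sigma$-fields, the mutual information of the quantized variables increases to that of the original variables [11]. Applying this given $C$, and using monotone convergence, we get $I(Y;Z\mid C)\le R$. □

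### A.2 The threshold

**Proof of Theorem 1.** *Construction.* Let $\hat p$ be the histogram estimate of $p$ from the retained points, normalized by $N$. Use refining finite partitions of $\mathcal D$ that generate its $\sigma$-field and have $o(N)$ cells. The bias tends to zero in $L^1$ by martingale convergence. By the Cauchy–Schwarz inequality, the expected $L^1$ fluctuation is at most $(\#\text{cells}/N)^{1/2}$. Hence $\|\hat p-p\|\to0$ in probability, for every $p$.

For each $m$, apply Lemma 1 with $\varepsilon=1/m$ to $a_t=[Z_t]_m$ and $b_{jt}=[Y_{jt}]_m$. This gives a finite set $\mathcal C_m$ and $\mathcal F_t^-$-measurable vectors $\phi_t$. Let $\hat Q_m$ be the $(a,c)$-marginal of $Q_j$, which does not depend on $j$.

Let $\mathcal J_m(x,\hat p)$ be the set of all laws of $([Z']_m,C')$, where $\boldsymbol D'\sim f_x^{\otimes\beta}$, the mechanism is $\min(1,\hat p/f_x)$, and $C'\in\mathcal C_m$ is generated from $\boldsymbol D'$. Define

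$$\hat S_L^{(m)}=\{x:\operatorname{dist}(\hat Q_m,\mathcal J_m(x,\hat p))<1/m\}.$$

Under this mechanism, retained and discarded points have subdensities $\min(f_x,\hat p)$ and $(f_x-\hat p)_+$. So if the kernel generating $C'$ is kept fixed, changing $(x,\hat p)$ to $(x',p')$ changes the law of $(Z',C')$ by at most

$$2\beta\big(\|f_x-f_{x'}\|+\|\hat p-p'\|\big).\tag{A.9}$$

In particular, the sets $\hat S_L^{(m)}$ are open. Let $\hat m$ be the largest $m\le L$ for which $\bigcap_{i\le m}\hat S_L^{(i)}$ is nonempty, with the intersection equal to $\mathcal X$ for $m=0$. Let $\hat x_L$ be the first point of a fixed dense sequence in $\mathcal X$ that lies in $\bigcap_{i\le\hat m}\hat S_L^{(i)}$.

*Soundness.* In any environment, apply Lemma 2 to a fictitious source whose message is constant. This gives $\operatorname{dist}(\hat Q_m,\mathcal J_m(x_0,p))\to0$ in probability. By (A.9) the same holds with $\hat p$ in place of $p$, so $\hat S_L^{(m)}$ is sound.

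*Part (a).* Every point of $S_R$ is $m$-plausible for all $m$. Lemma 3 therefore shows that $S_R$ is closed, hence compact. The same lemma and compactness of $\mathcal X$ give an $m_0$ such that, for $m\ge m_0$, all $m$-plausible points are at distance less than $\varepsilon$ from $S_R$.

Fix $m\geq m_0$ and let $j$ be the steady source. Conditional mutual information is uniformly continuous on the laws on a fixed finite set. By Lemmas 1 and 2 and (3), there are thus kernels $\kappa_L$ with

$$\|Q_j-Q^{\kappa_L}\|=o_p(1),\qquad I_{Q^{\kappa_L}}(a;b\mid c)\le R+\frac1m+o_p(1).\tag{A.10}$$

Combine (A.10) with (A.9) and the definition of $\hat S_L^{(m)}$. The error terms do not depend on $x$. So, with probability tending to one, every point of $\hat S_L^{(m)}$ is $m$-plausible, which proves the claim about the rules.

By soundness, $P(\hat m\ge m)\to1$, and on this event $\hat x_L\in\hat S_L^{(m)}$. This proves the claim about $\hat x_L$.

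*Part (b).* Choose a cover $C$ for $x$ and a number $R'$ with $I(Y;Z\mid C)<R'<R$. Let $(\boldsymbol D',Z',C')$ be as in Definition 3. We define the following systems, all with independent rounds.

- Under $P_j$ the parameter is $x_0$, and source $j$ is steady with channel $K$. The liars generate $C_t$ from $(\boldsymbol D_t,Y_{jt})$. Each then sends an independent draw from $\mathcal L(Y\mid C=C_t)$.
- Under $P'$ the parameter is $x$, and $(\boldsymbol D_t,Z_t,C_t)$ is a copy of $(\boldsymbol D',Z',C')$. All $n$ sources send independent draws from $\mathcal L(Y\mid C=C_t)$.

These systems satisfy (A1)–(A2). We regard $P_j$ and $P'$ as laws of the records, the messages and $C_1,\dots,C_L$.

Since $I(Y;Z\mid C)<\infty$, the conditional law of $(Y,Z)$ given $C=c$ has, for almost every $c$, a density $\iota(y,z\mid c)$ with respect to the product of its marginals. Since $C$ is a cover, $(Z_t,C_t)$ has the same law under $P_j$ and $P'$. Therefore

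$$\frac{dP_j}{dP'}=U_j:=\prod_{t=1}^L\iota(Y_{jt},Z_t\mid C_t).$$

Under $P'$, and given all the $(Z_t,C_t)$, the $U_j$ are independent and identically distributed with mean one. Put $\tilde U_j=U_j1(U_j\le e^{R'L})$. By the law of large numbers,

$$E'(U_j-\tilde U_j)=P_1(\log U_1>R'L)\to0 .$$

The conditional variance of $n^{-1}\sum_j\tilde U_j$ is at most $e^{R'L}/n$. It follows that

$$\Big\|\frac1n\sum_{j=1}^nP_j-P'\Big\|\le2P_1(\log U_1>R'L)+\Big(\frac{e^{R'L}}n\Big)^{1/2}\to0 .$$

A sound rule satisfies $P'(x\in\hat S_L)\to1$. Hence $n^{-1}\sum_jP_j(x\in\hat S_L)\to1$. Choosing for each $L$ an index $j$ that attains at least this average gives the required environment. □

**Proof of Corollary 1.** If $\Gamma(x)>R$, then $x$ is at positive distance from the compact set $S_R$. If $R<\Gamma^*$, then $S_R=\{x_0\}$. The positive statements thus follow from Theorem 1(a). The negative ones follow from Theorem 1(b). □

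**Proof of Corollary 2.** Suppose $Y$ is a cover for $x$, and let all other sources send a constant. The agent's observations then have the same law as in an environment with parameter $x$, so no sound rule refutes $x$.

Conversely, suppose $x$ cannot be refuted. By Corollary 1, $\Gamma(x)=0$. Lemma 3 with $x_i=x$ gives a cover $C$ such that $Y$ and $Z$ are conditionally independent given $C$. Draw $Y'$ from $\mathcal L(Y\mid C=C')$. Then $(Z',Y')$ has the law of $(Z,Y)$, so $Y$ is a cover.

If $v>0$, equation (A.2) then holds with $C=Y$. Replacing $f_{x_0}$ by $f_x$ one coordinate at a time shows that the output of $K$ has the same law under $x$ and $x_0$. □

### A.3 Exponential families

**Proof of Theorem 2.** For $x\ne x_0$, put

$$\alpha_x=(x-x_0,\ \psi(x_0)-\psi(x)),\qquad\ell_x=\alpha_x\cdot\tau=\log r_x,\qquad g_x=\frac{r_x-1}{|x-x_0|}.$$

The function $\psi$ is Lipschitz on the convex hull of $\mathcal X$, and $|e^\ell-1|\le|\ell|(1+e^\ell)$. Hence, for some constant $\gamma$,

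$$|g_x|\le G:=\gamma|\tau|\Big(1+\sup_{x'\in\mathcal X}r_{x'}\Big).$$

The set $\mathcal X$ lies in the convex hull of finitely many interior points of the natural parameter space. By convexity of the exponential, the supremum is at most a constant times the sum of the likelihood ratios at these points. So $E[G(D_1)|\tau(D_1)|]<\infty$, and (6) gives $E[G(D_1)|Y|]<\infty$.

Since $v>0$, dominated convergence yields $k_1,k_2>0$, not depending on $x$, such that

$$E\big[G(D_1)|Y|1(|Y|>k_1)\big]\le\frac{\gamma_2}3,\qquad 2k_1E\big[G(D_1)1\{G(D_1)>k_2v(D_1)\}\big]\le\frac{\gamma_2}3 .\tag{A.11}$$

Let $C$ be a cover for $x$. Given $C$, let $Y^*$ be a copy of $Y$ that is independent of all other variables. Put $\chi(y)=y1(|y|\le k_1)$.

By Proposition 1(a), $E[g_x(D_1)\mid C]=0$, and hence $E[g_x(D_1)\chi(Y^*)]=0$. By (6), $|E[g_x(D_1)Y]|\ge\gamma_2$. The first part of (A.11) therefore gives

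$$\big|E[g_x(D_1)(\chi(Y)-\chi(Y^*))]\big|\ge2\gamma_2/3 .$$

With $M_1$ the agent's indicator for $D_1$, define

$$V=\frac{M_1\,g_x(D_1)}{v(D_1)}\,1\{G(D_1)\le k_2v(D_1)\}.$$

This is a function of $Z$, bounded by $k_2$. Since $E(M_1\mid\boldsymbol D,Y,C,Y^*)=v(D_1)$, the second part of (A.11) gives

$$\big|E[V(\chi(Y)-\chi(Y^*))]\big|\ge\gamma_2/3 .$$

Thus $\|\mathcal L(Z,Y,C)-\mathcal L(Z,Y^*,C)\|\ge\gamma_2/(3k_1k_2)$. The Kullback–Leibler divergence of the first law from the second is $I(Y;Z\mid C)$. Pinsker's inequality now yields

$$\Gamma^*\ge\frac{\gamma_2^2}{18k_1^2k_2^2}>0 .$$

It remains to verify (6) for an honest, nondegenerate source, with or without an added vector. The first condition holds because $|\tau|\ge1$. For the second, note that $h=u\tau+\text{constant}$. Put $\bar\alpha=\max_x|\alpha_x|$. Since $\ell(e^\ell-1)\ge\ell^2e^{-|\ell|}$,

$$\alpha_x\cdot\int h(f_x-f_{x_0})\,d\nu=E\big[u\,\ell_x(e^{\ell_x}-1)\big]\ge\alpha_x^T\,E\big[u\,e^{-\bar\alpha|\tau|}\tau\tau^T\big]\,\alpha_x ,$$

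where all functions are evaluated at $D_1$. The last matrix has the same null space as $E[u\tau\tau^T]$, so its smallest eigenvalue $\gamma_2$ is positive. The Cauchy–Schwarz inequality and $|\alpha_x|\ge|x-x_0|$ give (6). □

**Proof of Corollary 3.** Here $R=0$, and an honest neighbour is steady and nondegenerate. Theorem 2 gives $\Gamma^*>0$, so Theorem 1(a) applies with $S_R=\{x_0\}$. The last claim was observed in Section 2. □

**Proof of Theorem 3.** Take every $\mathcal A_m$ to be the partition into singletons, and let $\hat p(d)$ be the fraction of the $N$ data points that are retained and equal $d$. For $k\le\beta$ and $e\in\mathcal D^{\beta-1}$, write $(z,e)_k$ for the vector with $z$ in position $k$ and $e$ in the other positions. For a law $Q$ on $\mathcal Z\times\mathcal C_m$, define a vector $\Psi(x;Q,p)$ with coordinates

$$\Psi_{k,e,c}=\sum_{d\in\mathcal D}Q((d,e)_k,c)\Big(\frac{f_x(d)}{p(d)}-1\Big)-Q((*,e)_k,c).$$

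Let $\tilde x_L$ minimize

$$\sum_{m\le L}2^{-m}\,|\Psi(x;\hat Q_m,\hat p)|\tag{A.12}$$

over $\mathcal X$, where $|\cdot|$ is the Euclidean norm. Define it arbitrarily if some $\hat p(d)$ vanishes, an event whose probability tends to zero.

*The criterion at $x_0$.* We can write $\Psi(x_0;\hat Q_m,p)=L^{-1}\sum_t\xi_t\otimes\phi_t$. Here $\xi_t(k,e)$ equals $M_{tk}/v(D_{tk})-1$ if the other coordinates of $Z_t$ equal $e$, and is zero otherwise. By (A2), the bounded vectors $\xi_t$ have conditional mean zero given $\mathcal F_t^-$. Since $|\phi_t|\le1$, it follows that $E|\Psi(x_0;\hat Q_m,p)|^2=O(1/L)$, uniformly in $m$.

Replacing $p$ by $\hat p$ changes $\Psi$ by at most $\beta\max_d|1/\hat p(d)-1/p(d)|=O_p(L^{-1/2})$, for all $m$ and $x$. So (A.12) is $O_p(L^{-1/2})$ at $x_0$, and hence at $\tilde x_L$. For each fixed $m$, we conclude that

$$\big|\Psi(\tilde x_L;\hat Q_m,\hat p)-\Psi(x_0;\hat Q_m,\hat p)\big|=O_p(L^{-1/2}).\tag{A.13}$$

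*The slope of the criterion.* Since $v<1$, a sufficiently small sphere $\Sigma$ around $x_0$ in the simplex consists of feasible points of $\mathcal X$. Since $S_R=\{x_0\}$, Lemma 3 gives an $m$ for which no point of $\Sigma$ is $m$-plausible. Fix this $m$.

Let $\mathcal Q$ be the set of $(a,c)$-marginals of those laws $Q^\kappa$, with $C\in\mathcal C_m$, that satisfy $I_{Q^\kappa}(a;b\mid c)\le R+2/m$. This set is compact, because $Q^\kappa$ depends on $\kappa$ only through the finite array $P(C=c\mid\boldsymbol D,[Y]_m)$, and does so continuously. For $Q\in\mathcal Q$, formula (A.1) gives

$$\Psi_{k,e,c}(x;Q,p)=\prod_lp(e_l)\sum_dP\big(C=c\mid\boldsymbol D=(d,e)_k\big)\,(f_x-f_{x_0})(d).$$

If this vector vanished for some $x\in\Sigma$, then $C$ would satisfy (A.2). It would then be a cover for $x$, making $x$ an $m$-plausible point. Hence $|\Psi(x;Q,p)|$ has a positive minimum on $\Sigma\times\mathcal Q$.

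By (A.10), $\operatorname{dist}(\hat Q_m,\mathcal Q)\to0$ in probability. With probability tending to one, the norm of

$$\Psi(x;\hat Q_m,\hat p)-\Psi(x_0;\hat Q_m,\hat p)$$

is therefore bounded below on $\Sigma$ by a positive constant. This difference is linear in $x-x_0$, so its norm is then at least a constant times $|x-x_0|$ for all $x$. Together with (A.13) and $N=L\beta$, this proves the theorem. □
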